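# On Exact Convergence of Distributed Bilevel Optimization without Local Convexity via Vanishing Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**—A network of agents seeks to minimize one sum of private functions over the minimizers of another. We prove that gradient tracking with a constant step size and a vanishing regularization weight $\lambda_k$ reaches the exact solution when the upper-level sum is strongly convex and the lower-level sum is convex. Every local function may be nonconvex, and no error bound is assumed. Among nonincreasing schedules, $\sum_k\lambda_k=\infty$ is necessary and sufficient. The result follows from a selection principle for general sufficient-decrease methods, which also covers arbitrarily varying, uniformly conditioned preconditioners and nonconvex upper levels. We also locate the threshold for oscillating schedules. Increases of size $o(\lambda_k^2)$ are harmless, but increases exceeding $\lambda_k^2$ by any factor tending to infinity can prevent convergence for two agents in the plane. In infinite dimension the principle fails even for monotone schedules.

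## I. INTRODUCTION AND RELATED WORK

Consider $n$ agents that communicate over a graph in order to solve

$$
\min_{x\in S} f(x),\qquad S:=\operatorname*{argmin}_{x\in\mathbb R^d} g(x),\qquad f:=\frac1n\sum_{i=1}^n f_i,\quad g:=\frac1n\sum_{i=1}^n g_i, \tag{1}
$$

where only agent $i$ knows $f_i$ and $g_i$. Minimum-norm solutions of rank-deficient regression problems have this form. So do linearly constrained problems, with $g$ measuring the constraint violation [2].

Tak and Baranwal [1] proposed to solve (1) by constant-step stochastic gradient tracking on $g+\lambda f$, a method they call BDASG. They assume convexity only of the sums $f$ and $g$. Their weight $\lambda$ is fixed, so their analysis concerns a neighborhood of the minimizer of $g+\lambda f$. We ask whether the same iteration reaches the solution $x^*$ of (1) when $\lambda=\lambda_k\to0$, and for which schedules.

For centralized Euclidean methods, the classical condition is $\sum_k\lambda_k=\infty$ [4]–[7]. For the gradient flow with $f=\|\cdot\|^2/2$, its integral form suffices in any Hilbert space, however the schedule oscillates [6]. Related fixed-point iterations converge under either of the additional conditions $|\lambda_{k+1}-\lambda_k|=o(\lambda_k^2)$ [8] and $\sum_k|\lambda_{k+1}-\lambda_k|<\infty$ [9].

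The closest distributed results use vanishing steps $\alpha_k\asymp k^{-a}$ and weights $\lambda_k\asymp k^{-b}$. Yousefian [2] assumes local convexity, $0<b<a$ and $a+b<1$. Qiu, Yousefian and Zhang [3] need only global assumptions, with similar restrictions on the exponents. They also treat variational inequalities, general directed graphs and persistent noise, which we do not.

These arguments control the distance to $x^*$ or to the regularization path. With a constant step and nonconvex local functions, disagreement among the agents can perturb the averaged gradient by a fixed fraction of its size. This error can exceed the $O(\lambda_k)$ force that selects $x^*$. Variable-metric Fejér theory [10] needs summable changes of the metric and does not absorb such errors. The theory of self-contracted curves [14]–[17] proves convergence by bounding length, but even the regularization path can have infinite length [18].

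**Contributions:**

1. Theorem 1 shows that vanishing regularization selects the bilevel solution for every finite-dimensional method satisfying a sufficient-decrease condition. For nonconvex $f$ it gives convergence to the stationary set of (1), under a Sard-type condition. To our knowledge this is new even for centralized preconditioned gradient descent.
2. Theorem 2 applies this to BDASG with any constant step $\alpha\le(1-\sigma)^2/(28L)$, where $1-\sigma$ is the spectral gap and $L$ the smoothness constant. The set $S$ may be unbounded.
3. Theorem 4 shows that the restriction on increases of $\lambda_k$ has the right order, and that finite dimension is necessary.

The main tool is a density estimate for Lipschitz curves (Theorem 3). Its proof combines a variant of the mean-width potential of Manselli and Pucci [14] with a dyadic stopping time and induction on the dimension. Our descent conditions are modeled on [13], the Sard-type condition is borrowed from [19], and the one-step tracking estimates are of a standard kind [11], [12]. All proofs are self-contained.

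**Mathematical Notations:** Vector norms are Euclidean and $t_+=\max\{t,0\}$. For a matrix $X$ with rows $x_1,\dots,x_n$, we write $\|X\|^2=\frac1n\sum_i\|x_i\|^2$, $\bar x=\frac1n\sum_ix_i$ and $X^\dagger=X-\mathbf 1\bar x^\top$. The length of an interval $I$ is $|I|$. The letters $K$ and $c$ denote positive constants, independent of the iteration index, that may change from line to line.

## II. PRELIMINARIES AND PROBLEM FORMULATION

Throughout, $\lambda_k\in(0,1]$ and $\lambda_k\to0$.

**Definition 1 (Negligible sequence).** A nonnegative sequence $(e_k)$ is *negligible* if there are numbers $\zeta_i\downarrow0$ such that

$$
\sum_{k=i}^{j-1}e_k\le\zeta_i\Big(1+\sum_{k=i}^{j-1}\lambda_k\Big)\qquad\text{for all } i<j. \tag{2}
$$

Summable sequences and $o(\lambda_k)$ sequences are negligible. Negligible sequences tend to zero, and their sums, positive multiples and shifts $(e_{k+1})$ are negligible.

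**Definition 2 (Smooth and dissipative functions).** A function $F$ is *$L$-smooth* if $\nabla F$ is $L$-Lipschitz. It is *dissipative* if $\langle\nabla F(w),w\rangle\ge c\|w\|^2-K$ for all $w$. Every differentiable strongly convex function is dissipative.

**Definition 3 (Stationary set).** For convex $G$ with $S=\operatorname{argmin}G$, the *stationary set* of $(G,F)$ is

$$
Z=\{w\in S:\ \langle\nabla F(w),y-w\rangle\ge0\ \text{ for all } y\in S\}.
$$

**Definition 4 (Descent sequence).** Let $G:\mathbb R^m\to\mathbb R\cup\{\infty\}$ be proper, closed and convex, with a minimizer. Let $F$ be smooth and dissipative. Write $R_k=1+\|w_k\|$ and $s_k=\|w_{k+1}-w_k\|$. We call $(w_k)$ a *descent sequence* for $(G,F)$ if there are $a,b>0$, numbers $\pi_k\ge0$, subgradients $q_k\in\partial G(w_k)$ and a negligible $(e_k)$ such that, for all large $k$,

$$
(G+\lambda_kF)(w_{k+1})\le(G+\lambda_kF)(w_k)-a\pi_k^2+\lambda_ke_kR_k^2, \tag{3}
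$$

$$
s_k\le b\pi_k,\qquad \|q_k+\lambda_k\nabla F(w_k)\|\le b\pi_k. \tag{4}
$$

**Assumption 1.** The relative increases $(\lambda_{k+1}/\lambda_k-1)_+$ are negligible.

**Remark 1.** Assumption 1 holds for every nonincreasing schedule, and more generally when $(\lambda_{k+1}-\lambda_k)_+=o(\lambda_k^2)$. Decreases are unrestricted.

**Assumption 2.** All $f_i$ and $g_i$ are $L$-smooth, $g$ is convex with $S\ne\emptyset$, and $f$ is dissipative.

**Remark 2.** If $f$ is convex, the stationary set of $(g,f)$ is the solution set of (1). The same holds if $f$ satisfies a Polyak–Łojasiewicz inequality relative to $S$, namely $\operatorname{dist}(0,\nabla f(x)+N_S(x))^2\ge c(f(x)-\min_Sf)$ on $S$, where $N_S$ is the normal cone. In both cases $f(Z)$ is a single value.

**Assumption 3.** The mixing matrix $A=[a_{ij}]$ is doubly stochastic, and $A-\frac1n\mathbf 1\mathbf 1^\top$ has operator norm $\sigma<1$. The matrix $\Xi(k)$ of gradient errors $\xi_i(k)$ is such that $\|\Xi(k)\|^2/\lambda_k$ is negligible.

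**Remark 3.** The analysis is pathwise. For unbiased samples of bounded variance, the noise condition holds almost surely with mini-batch sizes $N_k$ satisfying $\sum_k(N_k\lambda_k)^{-1}<\infty$.

## III. MAIN RESULTS

We study the iteration of [1] with a time-varying weight.

> **Algorithm 1 (BDASG with vanishing regularization).** Let
> $h_i(k)=\nabla g_i(x_i(k))+\lambda_k\nabla f_i(x_i(k))+\xi_i(k)$.
> Start from any $x_i(0)$ and $y_i(0)=h_i(0)$. For $k\ge0$, set
>
> $x_i(k+1)=\sum_ja_{ij}x_j(k)-\alpha y_i(k)$,
>
> $y_i(k+1)=\sum_ja_{ij}y_j(k)+h_i(k+1)-h_i(k)$.

Averaging over the agents gives

$$
\bar x(k+1)=\bar x(k)-\alpha\bar y(k),\qquad \bar y(k)=\bar h(k). \tag{5}
$$

We first determine the limits of descent sequences, and then show that Algorithm 1 generates one. The first step uses a geometric property that is proved at the end of this section.

**Sparsity of Exposed Times:** Let $x:I\to\mathbb R^m$ be 1-Lipschitz on a compact interval. An interior time $t$ is *$(\eta,\beta)$-exposed* if $x'(t)$ exists and some $u$ with $\|u\|\le1$ satisfies

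$$
\begin{aligned}
\langle u,x'(t)\rangle&\le-\eta,\\
\langle u,x(s)-x(t)\rangle&\le\beta(s-t)&&\text{for } s\in I,\ s\ge t,\\
\langle u,x(s)-x(t)\rangle&\le\beta|I|&&\text{for all } s\in I.
\end{aligned} \tag{6}
$$

Theorem 3 provides, for each $\eta\in(0,1]$, a number $\beta=\beta_m(\eta)>0$ such that these times have outer measure at most $\eta|I|$.

In the next two lemmas, Assumption 1 holds and $(w_k)$ is a descent sequence. We discard finitely many terms so that (3) and (4) always hold, and enlarge $e_k$ so that $\lambda_{k+1}\le(1+e_k)\lambda_k$. Integrating dissipativity along rays and adding constants to $G$ and $F$, we may assume $\min G=0$ and

$$
c(1+\|w\|)^2\le F(w)\le K(1+\|w\|)^2,\qquad\|\nabla F(w)\|\le K(1+\|w\|). \tag{7}
$$

For $\kappa>0$, call step $k$ *$\kappa$-fast* if $\pi_k\ge\kappa\lambda_kR_k$, and *slow* otherwise.

**Lemma 1.**

(i) $\pi_k\to0$ and $\operatorname{dist}(w_k,S)/R_k\to0$.

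(ii) There are $\kappa,\bar R>0$ such that every step with $R_k\ge\bar R$ is $\kappa$-fast.

(iii) For each compact $Q$ disjoint from $Z$, there is $\kappa>0$ such that all sufficiently late steps with $w_k\in Q$ are $\kappa$-fast.

(iv) For each $\kappa$ there is $K_\kappa$ such that every $\kappa$-fast step satisfies $\lambda_k\le K_\kappa(s_k/R_k+e_k)$.

*Proof.* Fix $z\in S$ and set $U_k=G(w_k)+\lambda_kF(w_k)$. By (4), convexity and dissipativity,

$$
K\pi_kR_k\ge\langle q_k+\lambda_k\nabla F(w_k),w_k-z\rangle\ge G(w_k)+\lambda_k(cR_k^2-K). \tag{8}
$$

This proves (ii).

By (7), the right side of (8) is at least $cU_k-K\lambda_k$, and $U_k\ge c\lambda_kR_k^2$. Hence either $U_k\le K\lambda_k$, or $\pi_k^2\ge cU_k^2/R_k^2\ge c\lambda_kU_k$. From (3),

$$
U_{k+1}\le(1+e_k)\big((1+Ke_k)U_k-a\pi_k^2\big), \tag{9}
$$

and therefore

$$
U_{k+1}\le\max\{K\lambda_k,\ \exp(Ke_k-c\lambda_k)U_k\}. \tag{10}
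$$

Iterating and using (2) gives, for large $i$ and all $j>i$,

$$
U_j\le \exp(K\zeta_i)\max\Big\{U_i,\ K\sup_{k\ge i}\lambda_k\Big\}.
$$

Thus $U_k$ is bounded and $\limsup U_k\le\liminf U_k$. So $U_k$ converges, and (9) yields $\pi_k\to0$.

If a subsequence of $(w_k)$ converges, then $q_k\to0$ along it. Since $G(w_k)\le\langle q_k,w_k-z\rangle$ and $G$ is closed, its limit lies in $S$. Suppose instead that $\|w_k\|\to\infty$ and $w_k/\|w_k\|\to v$ along a subsequence. For each $t\ge0$,

$$
G(z+tv)\le\liminf G\Big(z+\frac{t(w_k-z)}{\|w_k\|}\Big)\le\liminf\frac{tU_k}{\|w_k\|}=0.
$$

Hence $z+\|w_k\|v\in S$, and this point is within $o(R_k)$ of $w_k$. Every subsequence has a further subsequence of one of these two kinds, which proves (i).

If (iii) fails, a subsequence satisfies $\pi_k/\lambda_k\to0$ and $w_k\to\hat w\in Q\cap S$. For $y\in S$ we have $\langle q_k,y-w_k\rangle\le0$, so (4) gives

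$$
\langle\nabla F(w_k),y-w_k\rangle\ge-b(\pi_k/\lambda_k)\|y-w_k\|.
$$

Passing to the limit gives $\hat w\in Z$, a contradiction.

Finally, convexity of $G$, smoothness of $F$ and (4) bound the decrease of $G+\lambda_kF$ in step $k$ by $K\pi_ks_k$. For a fast step, (3) then gives $a\pi_k^2\le\pi_k(Ks_k+e_kR_k/\kappa)$. Dividing by $\pi_kR_k$ and using $\pi_k\ge\kappa\lambda_kR_k$ proves (iv). ∎

For $\varepsilon\in(0,1/4]$, an *$\varepsilon$-block* is a range of steps $i\le k<j$ whose length $\sum s_k$ lies in $[\varepsilon R_i,2\varepsilon R_i]$. Since $s_k\to0$, a sequence of infinite length has an $\varepsilon$-block starting at every large $i$. The next lemma shows that $F$ itself decreases over a block, although (3) gives it vanishing weight.

**Lemma 2.** Fix $\kappa>0$ and $\varepsilon\in(0,1/4]$. There is $\gamma>0$ with the following property. Along any sequence of $\varepsilon$-blocks for which $i\to\infty$ and the sum of $\lambda_k$ over the slow steps of the block tends to zero,

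$$
F(w_j)-F(w_i)\le-(\gamma\varepsilon-o(1))R_i^2.
$$

*Proof.* Write $R=R_i$, so that $R_k\in[R/2,3R/2]$ on the block. Sums below run over the block. Lemma 1(iv) and (2) give

$$
\sum\lambda_k\le K+K\zeta_i\Big(1+\sum\lambda_k\Big).
$$

Hence $\sum\lambda_k=O(1)$ and $\sum e_k=o(1)$. A slow step has $s_k\le b\kappa\lambda_kR_k$, so the slow steps have total length $o(R)$.

On a fast step, $s_k$, $\lambda_kR$ and $\|q_k\|$ are all at most $K\pi_k$. We can therefore fix $\gamma\in(0,1]$ such that $a\pi_k^2/2\ge\gamma s_k(\lambda_kR+\|q_k\|)$ on fast steps. Let $\chi_k$ equal $1$ on fast steps and $0$ on slow ones, and put

$$
D_k=F(w_{k+1})-F(w_k)+\chi_k\gamma Rs_k-e_kR_k^2.
$$

Then (3) implies

$$
G(w_{k+1})-G(w_k)\le-\lambda_kD_k-\chi_k\big(\gamma\|q_k\|s_k+a\pi_k^2/2\big). \tag{11}
$$

Also $D_k\le KRs_k$ and $\sum|D_k|=O(R^2)$. The fast steps have total length at least $\varepsilon R-o(R)$, so it suffices to prove $\sum D_k\le o(R^2)$.

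*Ladder steps.* Set $\theta_k=\prod_{l=i}^{k-1}(1+e_l)$. Then $\theta_k=1+o(1)$ uniformly on the block, and $\tilde\lambda_k=\lambda_k/\theta_k$ is nonincreasing. Let $\Phi_k=\sum_{l=i}^{k-1}\theta_lD_l$, so that $\Phi_j=\sum D_k+o(R^2)$. Call $k$ a *ladder step* if $\Phi_l\ge\Phi_k$ for all $l\in[k,j]$.

The minimum $\min_{k\le l\le j}\Phi_l$ is at most $0$ at $k=i$ and equals $\Phi_j$ at $k=j$. It increases only across ladder steps, and then by at most $\theta_kD_k$. Hence

$$
\Phi_j\le KR\sum_{k\text{ ladder}}s_k. \tag{12}
$$

It remains to show that the fast ladder steps have total length $o(R)$.

*Fast ladder steps are exposed.* Let $k$ be such a step with $s_k>0$, and let $k<l\le j$. Summation by parts gives

$$
\sum_{r=k}^{l-1}\lambda_rD_r=\tilde\lambda_{l-1}(\Phi_l-\Phi_k)+\sum_{r=k}^{l-2}(\tilde\lambda_r-\tilde\lambda_{r+1})(\Phi_{r+1}-\Phi_k)\ge0.
$$

By (11), $G(w_l)<G(w_k)-\gamma\|q_k\|s_k$. In particular $q_k\ne0$. With $u=q_k/\|q_k\|$, the subgradient inequality yields

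$$
\langle u,y-w_k\rangle\le-\gamma s_k\qquad\text{for } y\in\{w_{k+1},\dots,w_j\}\cup S. \tag{13}
$$

Parametrize the polygon $w_i,\dots,w_j$ by arc length as $x:I\to\mathbb R^m$. Let $t$ lie strictly within the first $\gamma s_k$ units of step $k$. By (13), $\langle u,x'(t)\rangle\le-\gamma$. Moreover, the half-space $\{y:\langle u,y-x(t)\rangle\le0\}$ contains $S$ and the part of the polygon after time $t$. For every $s\in I$, Lemma 1(i) therefore gives

$$
\langle u,x(s)-x(t)\rangle\le\operatorname{dist}(x(s),S)\le\max_{i\le l\le j}\operatorname{dist}(w_l,S)=o(|I|).
$$

Fix any $\eta\in(0,\gamma]$. In all sufficiently late blocks, every such $t$ is $(\eta,\beta_m(\eta))$-exposed. By Theorem 3, the fast ladder steps have total length at most $\eta|I|/\gamma$. Since $\eta$ is arbitrary, this length is $o(R)$. ∎

**Theorem 1 (Selection principle).** Let Assumption 1 hold and let $(w_k)\subset\mathbb R^m$ be a descent sequence for $(G,F)$. Then $(w_k)$ is bounded and $\operatorname{dist}(w_k,S)\to0$. Moreover:

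(i) If $\sum_k\lambda_k=\infty$ and $F(Z)$ has empty interior, then $\operatorname{dist}(w_k,Z)\to0$. In particular, if $F$ is strongly convex, $w_k$ converges to the minimizer of $F$ over $S$.

(ii) If $\sum_k\lambda_k<\infty$, then $w_k$ converges to a point of $S$.

*Proof.* The set $Z$ is closed, and it is bounded by dissipativity.

Suppose first that $\sum s_k<\infty$. Then $w_k\to\hat w\in S$ by Lemma 1(i). If $\hat w\notin Z$, all late steps are fast by Lemma 1(iii). Lemma 1(iv) and (2) then force $\sum\lambda_k<\infty$. This proves the theorem when the length is finite.

Now let $\sum s_k=\infty$, and cut a tail of the sequence into consecutive $\frac14$-blocks. If $\sum\lambda_k<\infty$, Lemma 2 applies to all of them and gives $\inf_kF(w_k)=-\infty$, contradicting (7). This proves (ii).

*Boundedness.* By Lemmas 1(ii) and 2, every late block starting with $R_i\ge2\bar R$ decreases $F$. Every other late block ends with $R_j\le3\bar R$. So $F$ is bounded at the block endpoints, and $(w_k)$ is bounded by (7). Lemma 1(i) gives $\operatorname{dist}(w_k,S)\to0$.

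*Convergence of the values.* Assume that $F(Z)$ has empty interior, and suppose that $F(w_k)$ does not converge. Since $F(Z)$ is compact, some interval $[v-2\eta,v+2\eta]$ with $\eta>0$ avoids $F(Z)$ and lies strictly between $\liminf F(w_k)$ and $\limsup F(w_k)$. Cut a tail into consecutive $\varepsilon$-blocks, with $\varepsilon$ so small that $F$ varies by at most $\eta$ on each.

By Lemmas 1(iii) and 2, every late block starting with $F\in[v-\eta,v]$ decreases $F$. Hence every late block starting with $F\le v$ also ends with $F\le v$. Such blocks occur arbitrarily late, so $\limsup F(w_k)\le v+\eta$, a contradiction.

*Cluster points.* Suppose that a cluster point $\hat w$ lies outside $Z$. For small $\varepsilon$, the $\varepsilon$-blocks starting near $\hat w$ stay in a closed ball disjoint from $Z$. By Lemmas 1(iii) and 2, arbitrarily late blocks decrease $F$ by a fixed amount. This contradicts the convergence of $F(w_k)$. ∎

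**Remark 4.** Under Assumption 2, put $p_k=\nabla(g+\lambda_kf)(x_k)$. Consider any iteration $x_{k+1}=x_k-\alpha v_k$ with $\langle v_k,p_k\rangle\ge c_1\|p_k\|^2$ and $\|v_k\|\le c_2\|p_k\|$, where $0<\alpha\le c_1/(2Lc_2^2)$. It satisfies (3) and (4) with $\pi_k=\|p_k\|$ and $a=\alpha c_1/2$. Theorem 1 thus covers preconditioners with spectrum in $[c_1,c_2]$ that change arbitrarily between steps. It also covers greedy coordinate descent and adversarial gradient errors of any fixed relative size below one.

We now return to the network. One extra coordinate is enough to record the disagreement.

**Lemma 3.** Let Assumptions 1–3 hold, put $\tau=1-\sigma$, and let $0<\alpha\le\tau^2/(28L)$. Define

$$
r_k=2L\|X^\dagger(k)\|+\frac\tau6\|Y^\dagger(k)\|.
$$

Then $w_k=(\bar x(k),r_k)$ is a descent sequence, with $\pi_k\ge r_k$, for

$$
G(x,r)=g(x)+\frac{4\alpha}{\tau}r^2,\qquad F(x,r)=f(x)+r^2.
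$$

*Proof.* Let $\ell=2L$, so that $\alpha\ell\le\tau^2/14$. Let $p_k=\nabla(g+\lambda_kf)(\bar x(k))$, and let $M_k$ be the matrix with rows $\nabla f_i(x_i(k))$. Put

$$
\nu_k=|\lambda_{k+1}-\lambda_k|\,\|M_k\|+2\|\Xi(k)\|+\|\Xi(k+1)\|,\qquad\pi_k=\|p_k\|+r_k+\nu_k.
$$

From (5) and the update of $X$,

$$
\begin{aligned}
\|\bar y(k)-p_k\|&\le\ell\|X^\dagger(k)\|+\|\Xi(k)\|\le r_k+\nu_k,\\
\|X(k+1)-X(k)\|&\le2\|X^\dagger(k)\|+\alpha\|Y^\dagger(k)\|+\alpha\|\bar y(k)\|.
\end{aligned}
$$

Since each $g_i+\lambda_{k+1}f_i$ is $\ell$-smooth, the updates give

$$
\begin{aligned}
\|X^\dagger(k+1)\|&\le\sigma\|X^\dagger(k)\|+\alpha\|Y^\dagger(k)\|,\\
\|Y^\dagger(k+1)\|&\le(\sigma+\alpha\ell)\|Y^\dagger(k)\|+3\ell\|X^\dagger(k)\|+\alpha\ell\|p_k\|+\nu_k.
\end{aligned}
$$

As $\alpha\ell+6\alpha\ell/\tau\le\tau/2$, it follows that

$$
r_{k+1}\le\Big(1-\frac\tau2\Big)r_k+\frac\tau6(\alpha\ell\|p_k\|+\nu_k)\le\pi_k.
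$$

Convexity of the square then gives

$$
r_{k+1}^2\le\Big(1-\frac\tau2\Big)r_k^2+\frac\tau9\big(\alpha^2\ell^2\|p_k\|^2+\nu_k^2\big). \tag{14}
$$

By smoothness and (5), the change of $g+\lambda_kf$ from $\bar x(k)$ to $\bar x(k+1)$ is at most

$$
-\frac\alpha2\|p_k\|^2+\frac\alpha2\|\bar y(k)-p_k\|^2\le-\frac\alpha2\|p_k\|^2+\alpha(r_k^2+\nu_k^2).
$$

Adding $4\alpha/\tau$ times (14), and then using Cauchy–Schwarz, bounds the change of $G+\lambda_kF$ by

$$
-\alpha\Big(\frac{\|p_k\|^2}3+r_k^2\Big)+2\alpha\nu_k^2+\lambda_kr_{k+1}^2\le-\Big(\frac\alpha5-\lambda_k\Big)\pi_k^2+3\alpha\nu_k^2.
$$

For large $k$ we have $\lambda_k\le\alpha/10$ and $\lambda_{k+1}\le2\lambda_k$. Also $\|M_k\|\le KR_k$. Hence

$$
\frac{\nu_k^2}{\lambda_kR_k^2}\le K\Big(|\lambda_{k+1}-\lambda_k|+\frac{\|\Xi(k)\|^2}{\lambda_k}+\frac{\|\Xi(k+1)\|^2}{\lambda_{k+1}}\Big).
$$

The right side is negligible by Assumptions 1 and 3, because

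$$
\sum_{k=i}^{j-1}|\lambda_{k+1}-\lambda_k|\le\lambda_i+2\sum_{k=i}^{j-1}(\lambda_{k+1}-\lambda_k)_+.
$$

This proves (3). Finally, $s_k\le(\alpha+1)\pi_k$ and $\nabla(G+\lambda_kF)(w_k)=(p_k,(8\alpha/\tau+2\lambda_k)r_k)$, which gives (4). ∎

**Theorem 2 (Exact convergence).** Let Assumptions 1–3 hold and $0<\alpha\le(1-\sigma)^2/(28L)$. From any initial states, the iterates of Algorithm 1 are bounded and $\|X^\dagger(k)\|\to0$.

(i) If $\sum_k\lambda_k=\infty$ and $f$ is strongly convex, then $x_i(k)\to x^*$ for every agent $i$.

(ii) If $\sum_k\lambda_k=\infty$ and $f(Z)$ has empty interior, where $Z$ is the stationary set of $(g,f)$, then $\operatorname{dist}(x_i(k),Z)\to0$ for every $i$.

(iii) If $\sum_k\lambda_k<\infty$, the agents converge to a common point of $S$. For every such schedule, this point differs from $x^*$ on some instance with strongly convex $f$.

*Proof.* Apply Theorem 1 to the sequence of Lemma 3. The lifted stationary set is $Z\times\{0\}$, and $r_k\le\pi_k\to0$. For the last assertion take $g_i=0$, $f_i=L\|\cdot\|^2/2$, no noise and a common start $x_0\ne0$. The limit is $x_0\prod_k(1-\alpha L\lambda_k)\ne0$. ∎

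**Remark 5.** For $\lambda_k=(k+1)^{-p}$ with $0<p<1$, the sequence $\log(\lambda_k/\lambda_{k+1})$ is negligible. Dividing (10) by $\lambda_{k+1}$ and iterating then shows that $U_k/\lambda_k$ is bounded. Thus $g(\bar x(k))-\min g=O(k^{-p})$.

It remains to prove the sparsity of exposed times.

**Theorem 3.** For every integer $m\ge0$ and every $\eta\in(0,1]$ there is $\beta_m(\eta)\in(0,\eta]$ with the following property. For every 1-Lipschitz $x:I\to\mathbb R^m$, the set $E$ of $(\eta,\beta_m(\eta))$-exposed times has outer measure at most $\eta|I|$.

*Proof.* For $m=0$ the set $E$ is empty, and we take $\beta_0(\eta)=\eta$. For $m\ge1$ we argue by induction, with

$$
\varepsilon=\frac{\beta_{m-1}(\eta/2)}5,\qquad\beta=\beta_m(\eta)=\frac{\eta\,\varepsilon^{2m+1}}{16\cdot12^m\,m!}.
$$

Thus $4\beta\le\varepsilon\le\eta/10$. Rescale so that $I=[0,1]$. Let $B$ be the closed unit ball, and choose $u_t$ satisfying (6) for each $t\in E$.

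*Step 1: a monotone family of convex functions.* Define

$$
\psi_s(u)=\langle u,x(s)\rangle-2\beta s,\qquad H_t(u)=\max\Big\{\max_{s\in[t,1]}\psi_s(u),\ \max_{s\in[0,1]}\psi_s(u)-4\beta\Big\}.
$$

The function $H_t(u)$ is convex in $u$ and nonincreasing in $t$, and $H_0-H_1\le4\beta$. For $t\in E$, (6) gives

$$
\psi_s(u_t)\le\psi_t(u_t)-\beta(s-t)\quad(s\ge t),\qquad\psi_s(u_t)-4\beta\le\psi_t(u_t)-\beta\quad(s\in I). \tag{15}
$$

In particular $H_t(u_t)=\psi_t(u_t)$.

*Step 2: stopping intervals.* Call a dyadic interval $J=[a,b]$ *steep* if $\max_B(H_a-H_b)>\varepsilon|J|$. The interval $[0,1]$ is not steep.

Every $t\in E$ lies in a steep interval. Indeed, the first condition in (6) provides $\delta\in(0,1-t)$ such that $\psi_s(u_t)\le\psi_t(u_t)-\eta(s-t)$ on $[t,t+\delta]$. Together with (15), this gives

$$
H_b(u_t)\le H_t(u_t)-\min\{\eta(b-t),\beta\delta\}\qquad(b>t).
$$

There are arbitrarily short dyadic intervals whose left half contains $t$. For a sufficiently short one, $H_a(u_t)-H_b(u_t)\ge\eta|J|/2>\varepsilon|J|$.

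The maximal steep intervals therefore cover $E$, and they have disjoint interiors. Fix one, $J=[a,b]$. Its parent is not steep, so $H_a-H_b\le2\varepsilon|J|$ on $B$. For $t\in E\cap J$ and $s\in J$ we obtain $\psi_s(u_t)\le H_a(u_t)\le\psi_t(u_t)+2\varepsilon|J|$. Hence

$$
\langle u_t,x(s)-x(t)\rangle\le(2\varepsilon+2\beta)|J|. \tag{16}
$$

*Step 3: a convex set containing the normals.* Choose $u^*\in B$ with $H_a(u^*)>H_b(u^*)+\varepsilon|J|$. Then $H_a(u^*)=\psi_{s^*}(u^*)$ for some $s^*\in J$. The function $D=\psi_{s^*}-H_b$ is concave, with $D\le H_a-H_b$ and $D(u^*)>\varepsilon|J|$. Let

$$
P=\{u\in B:\ D(u)\ge-2|J|\}.
$$

This convex set contains $0$, since $H_b(0)=-2\beta b$. It also contains $u_t$ for every $t\in E\cap J$, since

$$
H_b(u_t)\le\psi_t(u_t)\le\psi_{s^*}(u_t)+2|J|.
$$

Call $J$ *thin* if some unit vector $e$ satisfies $|\langle u,e\rangle|\le\varepsilon$ for all $u\in P$.

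*Step 4: intervals that are not thin.* For such an interval we can choose $m$ points of $P$ successively, each at distance more than $\varepsilon$ from the span of its predecessors. Together with $0$ they span a simplex, so $\operatorname{vol}P\ge\varepsilon^m/m!$. By concavity, $D\ge\varepsilon|J|/2$ on the subset $(1-\varepsilon/6)u^*+(\varepsilon/6)P$ of $B$. Therefore

$$
\int_B(H_a-H_b)\,du\ge\frac{\varepsilon^{2m+1}}{2\cdot6^m\,m!}\,|J|.
$$

Over intervals with disjoint interiors, the left sides sum to at most $4\beta\cdot2^m$. By the choice of $\beta$, the maximal steep intervals that are not thin have total length at most $\eta/2$.

*Step 5: thin intervals.* Project $x|_J$ and the vectors $u_t$ onto $e^\perp$. This changes $\langle u_t,x(s)-x(t)\rangle$ by at most $\varepsilon|s-t|$, and $\langle u_t,x'(t)\rangle$ by at most $\varepsilon$. By (6) and (16), every $t\in E$ interior to $J$ is $(\eta/2,5\varepsilon)$-exposed for the projected curve. Since $5\varepsilon=\beta_{m-1}(\eta/2)$, the induction hypothesis bounds the outer measure of $E\cap J$ by $\eta|J|/2$. Summing over thin intervals and adding Step 4 completes the proof. ∎

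## IV. EXAMPLES SHOWING SHARPNESS

Both examples use two agents, exact gradients and $A=\frac12\mathbf 1\mathbf 1^\top$. They have $L=2$ and $\sigma=0$. We fix any step $\alpha\in(0,1/56]$, the range allowed by Theorem 2. The following lemma shows that nonconvex local functions can insert prescribed perturbations into the averaged trajectory.

**Lemma 4.** There is $\delta\in(0,1)$, depending only on $\alpha$, with the following property. On a Hilbert space, let $f=\|\cdot-x^\circ\|^2/2$, and let $g$ be 1-smooth and constant along a unit vector $e$. Suppose that

$$
x_{k+1}=x_k-\alpha\nabla(g+\lambda_kf)(x_k)+v_k,
$$

where $v_k=0$ outside a set $\mathcal K$ of positive integers whose triples $\{k-1,k,k+1\}$ are disjoint. For $k\in\mathcal K$, let $t_k>0$ and $\|v_k\|\le\delta t_k$. Suppose that the open balls of radius $t_k$ around $x_{k-1},x_k,x_{k+1}$, for $k\in\mathcal K$, are pairwise disjoint and contain no other term of the sequence.

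Then there is a 1-smooth $\varphi$ such that Algorithm 1, with $f_1=f_2=f$, $g_{1,2}=g\pm\varphi$ and common start $x_0$, has $\bar x(k)=x_k$ for all $k$.

*Proof.* Fix a smooth $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. The *bump* with center $z$, radius $t$ and slope $q$ is $\langle q,x-z\rangle\chi(\|x-z\|/t)$. It is $K_0\|q\|/t$-smooth for an absolute constant $K_0\ge1$. Put $\vartheta=1/(4K_0)$ and $\delta=\alpha^2\vartheta^2$.

For $k\in\mathcal K$ let $b_k=\alpha\vartheta t_ke$. Place bumps of radius $t_k$ at $x_{k-1},x_k,x_{k+1}$, with respective slopes $b_k/\alpha$, $\lambda_kb_k$ and $-\lambda_{k+1}b_k$. Add two small bumps of radius $\|b_k\|$ at $x_k\pm b_k$, with slopes $\pm v_k/\alpha$. Let $\varphi$ be the sum of all these bumps.

Each bump is $\frac14$-smooth. The large balls are disjoint, and so are the small ones. Any pair of points therefore meets at most four bumps, so $\varphi$ is 1-smooth.

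Write $x_{1,2}(k)=\bar x(k)\pm a_k$ and $m_k=(h_1(k)-h_2(k))/2$, with $m_{-1}=0$. The algorithm gives $a_{k+1}=-\alpha(m_k-m_{k-1})$. While $a_k$ is parallel to $e$,

$$
\begin{aligned}
m_k&=\lambda_ka_k+\tfrac12\big(\nabla\varphi(x_1(k))+\nabla\varphi(x_2(k))\big),\\
\bar h(k)&=\nabla(g+\lambda_kf)(\bar x(k))+\tfrac12\big(\nabla\varphi(x_1(k))-\nabla\varphi(x_2(k))\big).
\end{aligned}
$$

By induction, $(a,m)$ takes the values $(0,b_k/\alpha)$, $(-b_k,0)$, $(b_k,0)$ on each triple and vanishes elsewhere. The last term of $\bar h(k)$ is always $-v_k/\alpha$, so (5) gives the claim. ∎

**Theorem 4.** There are two-agent instances, with $f$ strongly convex and $g$ convex with a minimizer, that have the following properties.

(i) Let $\omega(\lambda)\to\infty$ as $\lambda\downarrow0$. For some instance in $\mathbb R^2$, $\bar x(k)$ fails to converge to $x^*$ under a schedule with $\lambda_k\to0$,

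$$
\sum_k\lambda_k=\infty,\qquad\sum_k|\lambda_{k+1}-\lambda_k|<\infty,\qquad|\lambda_{k+1}-\lambda_k|\le\omega(\lambda_k)\lambda_k^2\ \text{ for large } k.
$$

(ii) For some instance in $\ell^2$, $\|\bar x(k)\|\to\infty$ under the decreasing, nonsummable schedule $\lambda_k=1/((k+3)\log(k+3))$.

*Proof of (i).* We make one coordinate oscillate and use its motion to push the other away from the solution.

Use coordinates $(y,z)$, let $e$ be the unit vector along $z$, and put $f=((y-1)^2+z^2)/2$. For $j\ge1$ let

$$
\rho_j=4^{-j-3},\qquad h_j=\frac{\rho_j}{2N_j+1/2},\qquad\theta_j=\frac{2h_j}\alpha,\qquad c_0=\frac{\exp(-17)}{60}.
$$

Here $N_j$ is a multiple of $6$, chosen so large that $(\theta_j)$ decreases, $\theta_j\le\rho_j^2$, $h_j\le c_0\delta\rho_j$, and $\omega\ge j/\rho_j$ on $(0,2\theta_j]$.

Let $g$ depend only on $y$. Its derivative is $0$ for $y\le0$, equals $\theta_j$ on $[\rho_j,2\rho_j]$, equals $\theta_1$ beyond $2\rho_1$, and is interpolated linearly elsewhere. Then $g$ is convex and 1-smooth, and $x^*=(0,0)$.

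*The schedule.* We prescribe $y_k$ and define

$$
\lambda_k=\frac{g'(y_k)+(y_{k+1}-y_k)/\alpha}{1-y_k},
$$

so that $y_k$ follows the unperturbed gradient iteration. In phase $j$, dropping the subscript, a *sweep* uses the increments

$$
\frac hN,\frac{2h}N,\dots,\frac{Nh}N,\quad\underbrace{h,\dots,h}_{N},\quad\frac{(N-1)h}N,\dots,\frac hN,\quad\underbrace{\frac hN,\dots,\frac hN}_{N/2},
$$

which sum to $\rho$. An upward sweep adds them in this order, and a downward sweep subtracts them in this order. The phase starts at $y=2\rho$ with a downward sweep. It continues with $1/\rho$ *periods*, each an upward sweep followed by a downward one. A transition then takes $y$ from $\rho_j$ to $2\rho_{j+1}$ in equal steps, which may be as small as we wish.

In phase $j$ we have $\theta/2\le\lambda_k\le2\theta$ and

$$
|\lambda_{k+1}-\lambda_k|\le K\theta/N\le K\lambda_k^2/\rho,
$$

with $K$ independent of $j$. For small transition steps, these bounds also hold at both ends of the phase. Within a transition, $\lambda_k$ is then positive, decreases, and changes by at most $\lambda_k^2$ per step. The phase has $\Theta(N/\rho)$ steps. It contributes at least a fixed amount to $\sum\lambda_k$, and at most $K\theta/\rho\le K\rho$ to the total variation. The schedule therefore has all the stated properties.

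*The perturbations.* During an upward sweep, $(y-\rho)/h$ takes the $N$ half-integer values in $[N/2,3N/2]$. Within that range, a downward sweep takes only integer values. Group these $N$ indices of each upward sweep into consecutive triples. At each middle index set $t_k=h/4$ and $v_k=\delta t_ke$. Thus

$$
z_{k+1}=(1-\alpha\lambda_k)z_k+\|v_k\|.
$$

Start at $z_0=0$, and make each transition long enough that $z\le\delta/2000$ when the next phase begins.

Over one period, $\sum\alpha\lambda_k\le16\rho\le1/16$ and $\sum\|v_k\|\ge\delta\rho/36$. The first period therefore raises $z$ by at least

$$
\frac{15}{16}\cdot\frac{\delta\rho}{36}-\frac{16\delta\rho}{2000}\ge\frac{\delta\rho}{60}.
$$

Let $P$ be the number of steps in a period. Throughout the periods of the phase, the difference $z_{k+P}-z_k$ is multiplied by $1-\alpha\lambda_k$ at each step. It thus remains at least

$$
\frac{\delta\rho}{60}(1-16\rho)^{1/\rho}\ge c_0\delta\rho\ge h.
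$$

Each point of a triple is consequently separated from every other term by at least $h/2$ in $y$ or by at least $h$ in $z$. Balls from different phases lie in disjoint strips, so Lemma 4 applies. Every phase ends with $z\ge c_0\delta$, and hence $\bar x(k)\not\to x^*$.

*Proof of (ii).* Index the coordinates of $\ell^2$ by $j\ge0$ and let $e$ be the zeroth basis vector. Take

$$
f(x)=\tfrac12\|x\|^2,\qquad g(x)=\tfrac12\sum_{j\ge1}2^{-j}(x^{(j)})^2.
$$

Let $u$ be the unit vector with $u^{(0)}=0$ and $u^{(j)}$ a positive multiple of $j^{-2/3}$ for $j\ge1$. Start at $x_0=u$ and put $T_k=\alpha\|\nabla g(x_k)\|$. For $k\equiv1\pmod3$ set $t_k=T_k/20$ and $v_k=\delta t_ku$.

Since $\nabla g$ is linear, $|T_{k+1}-T_k|\le3\alpha T_k$. All coordinates stay nonnegative, and $x_{k+1}\le x_k-\alpha\nabla g(x_k)+v_k$ coordinatewise. By smoothness,

$$
g(x_{k+1})\le g(x_k)-\frac\alpha2\|\nabla g(x_k)\|^2.
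$$

For $l>k$, convexity gives $\|x_l-x_k\|\ge T_k/2$, and hence $T_l\le3\|x_l-x_k\|$. Any ball required around $x_l$ has radius at most $T_l/10$, so Lemma 4 applies.

Define $\Lambda_0=1$ and $\Lambda_{k+1}=(1-\alpha\lambda_k)\Lambda_k+\|v_k\|$. By induction,

$$
x_k^{(j)}\ge(1-\alpha2^{1-j})^ku^{(j)}\Lambda_k.
$$

For $j\ge1$ and $2^j\le k<2^{j+1}$, this gives $x_k^{(j)}\ge u^{(j)}\Lambda_k/3$. At every third such $k$ we therefore have $\|v_k\|\ge cj^{-2/3}\Lambda_k/k$. Summing logarithms yields

$$
\log\Lambda_k\ge c(\log k)^{1/3}-O(\log\log k).
$$

Hence $\|x_k\|\ge c(\log k)^{-2/3}\Lambda_k\to\infty$. ∎

## V. CONCLUSIONS

In finite dimension, constant-step gradient tracking solves the bilevel problem exactly without local convexity, for every nonincreasing, vanishing and nonsummable regularization schedule. The same holds for any method satisfying (3) and (4). The examples show the limits of this statement: a schedule that rises faster than $\lambda_k^2$ can drive the agents away from the solution, and a monotone schedule can fail in Hilbert space. We have not settled the borderline case of increases of order exactly $\lambda_k^2$, and we claim no rate for the distance to $x^*$.
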